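# A Short Proof of the Sample Complexity Bound for Probe-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Probe-Rank algorithm of Lou, Jin, Wu, Xu, Gu and Farnoud recovers an exact ranking from noisy pairwise comparisons under Weak Stochastic Transitivity. Its sample complexity depends only on the probability gaps between adjacent items. We give a simpler, self-contained proof of this theorem, for the unmodified algorithm and with an explicit constant. The cost of each batch of comparisons is divided equally among the candidates for the maximum that are not the true maximum. The true maximum is then never charged, which removes the longer of the two cases in the original analysis. The same division gives a guarantee for the variant Probe-Rank-SE, which was proposed without proof.

## 1 Introduction

Players, products and search results are often ranked by pairwise comparisons with random outcomes. A mild consistency assumption is *Weak Stochastic Transitivity (WST)*: the higher ranked of any two items wins with probability above $1/2$. Unlike *Strong Stochastic Transitivity (SST)*, it allows distant items to be much harder to compare than adjacent ones. The adjacent pairs already determine the ranking, so one would like to pay only for their difficulty, without knowing which pairs they are.

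Lou et al. [8] achieved this with Probe-Rank. The algorithm repeatedly extracts the best remaining item. It keeps a set $U$ of candidates and compares them with the other items, in batches of increasing precision, until one candidate is left.

Their analysis charges each comparison to the candidates that take part in it. A false candidate can afford this, because it has not yet been separated from the item just above it, and that adjacent pair limits the precision in use. The true maximum has no item above it. Its comparisons therefore need a second argument, which transfers their cost to other items.

**Contribution.** We show that the true maximum need not be charged. Comparisons are made only while $|U|\ge 2$, so the number of pairs in a batch is at most

$$n|U|\le 2n\,(|U|-1). \tag{1}$$

It is thus enough for each of the $|U|-1$ false candidates to pay for $2n$ pairs, *whether or not it takes part in the batch*. With this rule, one estimate covers all comparisons and proves the main theorem of [8] at full strength. The only outside result used is Hoeffding's inequality. Appendix B applies (1) to Probe-Rank-SE.

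## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$, with $n\ge2$. Pairs $(i,j)$ are unordered and $\log$ is the natural logarithm. Hoeffding's inequality [6] states that the mean $\widehat p$ of $b$ independent Bernoulli variables with parameter $p$ satisfies $\Pr(\widehat p\le p-x)\le e^{-2bx^2}$ for all $x>0$.

**Problem setup** A comparison of $i$ and $j$ is won by $i$ with probability $p_{i,j}=1-p_{j,i}$, independently of the past. For the analysis, we name the items by their unknown ranks, so that $1\succ2\succ\dots\succ n$. WST then says that $p_{i,j}>1/2$ whenever $i<j$. Define

$$\Delta_{i,j}=\left|p_{i,j}-\tfrac12\right|,\qquad \widetilde\Delta_i=\min_{j\in[n]:\,|j-i|=1}\Delta_{i,j},\qquad L_u=\left\lceil\log_2\Delta_{u-1,u}^{-1}\right\rceil\quad(2\le u\le n).$$

Note that $L_u\ge1$. The task is to output the ranking with probability at least $1-\delta$, where $0<\delta<1$.

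## 3 Related work

Feige et al. [3] studied sorting when all pairs have the same known gap. Ren et al. [9] allowed unknown, unequal gaps and obtained bounds in terms of $\min_{j\ne i}\Delta_{i,j}$. Lou et al. [8] replaced this quantity by $\widetilde\Delta_i$, at the price of a factor of $n$. Jin et al. [7] gave a bound of the same shape for an algorithm with several oracles, and a lower bound for approximate ranking under WST. We have consulted [7] only for its stated results. The simplest earlier proof of the Probe-Rank bound that we know is the one in [8, Appendix A], which Table 1 compares with ours.

Table 1: The two analyses of Probe-Rank.

| | Lou et al. [8] | This paper |
|---|---|---|
| Who pays | The candidates in each compared pair | All false candidates, equally |
| Cases for an item | Before its own round, and during it | One |
| Precision levels tracked | Four families: $\tau_i^\circ,\ \tau_{i,j}^*,\ \tau_{i,j}^t,\ \tau^i$ | The level at which a candidate loses |
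| Cost of the true maximum | Transferred through a witness in each round and an injection between two multisets | Covered by (1) |

Several ingredients come from [8], and we reprove them here. The concentration step is the same. Observation (a) in Appendix A is the idea behind their first case, and observation (b) is a form of their reason for injectivity. What is new is the charging rule, which lets these observations give the bound directly.

Charging about $n$ comparisons to one edge of a certificate is also familiar from computing with priced information, introduced by Charikar et al. [1]. In that model Gupta and Kumar [5] obtained competitive ratio $O(n)$ for arbitrary comparison prices; see [4] for a recent account. There the prices are known in advance.

## 4 The algorithm

We restate Probe-Rank [8] with its two subroutines written inline. For each *level* $\tau=1,2,\dots$, put

$$\epsilon_\tau=2^{-\tau},\qquad \delta_\tau=\frac{12\,\delta}{\pi^2n^2\tau^2},\qquad b_\tau=\left\lceil 2\epsilon_\tau^{-2}\log(1/\delta_\tau)\right\rceil .$$

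A *probe* of $(i,j)$ at level $\tau$ compares the two items $b_\tau$ times. If one of them wins more than a fraction $\frac12+\frac12\epsilon_\tau$ of these comparisons, it is declared the winner and the other the loser. Otherwise the probe is inconclusive. This is the call Successive-Comparison$(i,j,2\delta/n^2,\tau)$ of [8].

**The graph of known orders** Results are stored in a directed graph $T$ on the items not yet output. Two vertices of $T$ form an *open* pair if no edge joins them. Each pair has a *counter* $\tau_{i,j}$, the level of its next probe. Counters are never reset, and a pair that ceases to be open never reopens.

**Algorithm 1** Probe-Rank [8]

```
 1  T = edgeless graph on [n]; set every counter to 1
 2  For t = 1, ..., n-1 do                              (a round)
 3      U = vertices of T with no incoming edge
 4      While |U| > 1 do                                (a pass)
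 5          P = open pairs containing an item of U
 6          τ = smallest counter in P                   (level of the pass)
 7          For each pair in P whose counter is τ do
 8              probe it at level τ; increase its counter by 1
 9              If the probe has a winner w and a loser l then
10                  add w → l to T and take the transitive closure
11                  If |U| > 1 then U = U \ {l}
12      output the item in U and delete it from T
13  output the remaining item
```

## 5 Upper bound on the sample complexity of Probe-Rank

The following is Theorem 2 of [8], with a constant supplied.

**Theorem 1.** *On every WST instance, with probability at least $1-\delta$, Probe-Rank stops with the correct ranking after at most*

$$57\,n\sum_{u=2}^n\Delta_{u-1,u}^{-2}\log\frac{nL_u}{\delta}\;=\;O\left(n\sum_{i=1}^n\widetilde\Delta_i^{-2}\left(\log\log\widetilde\Delta_i^{-1}+\log\frac n\delta\right)\right)\tag{2}$$

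*comparisons.*

Appendix A contains the full proof. It shows that the number of comparisons is at most

$$2n\sum_{u=2}^n\ \sum_{\ell=1}^{L_u}\ (b_1+\dots+b_\ell). \tag{3}$$

The factor $2n$ comes from (1). The term $b_1+\dots+b_\ell$ accounts for a round in which the false candidate $u$ is eliminated at level $\ell$. This happens at most once for each $\ell$, and never for $\ell>L_u$.

**Remark.** The original statement allows every $\delta>0$. For $\delta\ge1$ it is vacuous.

## 6 Discussion on the tightness of the count

This section is not needed for the proof. One might hope to shorten (3) by showing that each $u$ accounts for only $O(n)$ probes at each level up to $L_u$. This can fail even on the good event of Lemma 2 below.

**Example.** Let $2\le m\le n/2$, and split the items into blocks $\{1,\dots,m-1\}$ and $\{m,\dots,n\}$. Give pairs within a block gap $1/2$, and pairs across the blocks gap $2^{-m}$. Then $L_m=m$, and every other $L_u$ equals 1.

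With positive probability, the probes across the blocks behave as follows. The pair $(t,m)$ is correctly decided at level $t+1$, every probe at level $m$ is correctly decided, and the rest are inconclusive.

The first pass sorts both blocks. After it, each round $t<m$ has $U=\{t,m\}$ and probes the $n-m$ pairs $(t,j)$, $j>m$, at all levels $2,\dots,t+1$. The run therefore costs at least

$$\frac n2\sum_{\ell=2}^{m}(b_2+\dots+b_\ell).$$

So the repeated visits to low levels that (3) allows do occur.

## 7 Conclusion and future work

Sharing the cost of each pass among the false candidates reduces the analysis of Probe-Rank to one union bound, two observations about a pass, and a geometric sum. The factor $n$ outside the logarithm enters only through (1). It would be interesting to identify natural classes of instances on which the candidates lie in far fewer open pairs, so that this factor can be reduced.

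## References

[1] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan and A. Sahai. Query strategies for priced information. *Journal of Computer and System Sciences*, 64(4):785–819, 2002.

[2] E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, 2002.

[3] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[4] M. Goswami and R. Jacob. An $O(k\log n)$ competitive algorithm for $k$-chromatic generalized sorting with priced information. arXiv:2612.45544.

[5] A. Gupta and A. Kumar. Sorting and selection with structured costs. In *FOCS*, pages 416–425, 2001.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] T. Jin, Y. Wu, Q. Gu and F. Farnoud. Ranking with multiple oracles: From weak to strong stochastic transitivity. In *ICML*, PMLR 267:28138–28156, 2025.

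[8] H. Lou, T. Jin, Y. Wu, P. Xu, Q. Gu and F. Farnoud. Active ranking without strong stochastic transitivity. In *NeurIPS*, 2022.

[9] W. Ren, J. Liu and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. In *NeurIPS*, 2019. arXiv:1909.03194.

## A Proof of the sample complexity upper bound

We begin with the only probabilistic step.

**Lemma 2.** *With probability at least $1-\delta$, no probe declares the worse item the winner, and every probe of a pair $(i,j)$ at a level $\tau$ with $\epsilon_\tau\le\Delta_{i,j}$ declares a winner.*

*Proof of Lemma 2.* A pair is probed at most once per level, so we may draw the samples for all possible probes in advance. For $i<j$ and $\tau\ge1$, let $\widehat p$ be the fraction won by $i$. By Hoeffding's inequality,

$$\widehat p>\tfrac12+\Delta_{i,j}-\tfrac12\epsilon_\tau \tag{4}$$

fails with probability at most $e^{-b_\tau\epsilon_\tau^2/2}\le\delta_\tau$. These probabilities sum to at most $\binom n2\sum_\tau\delta_\tau<\delta$. The right side of (4) always exceeds $\frac12-\frac12\epsilon_\tau$, and it is at least $\frac12+\frac12\epsilon_\tau$ when $\epsilon_\tau\le\Delta_{i,j}$. $\square$

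*Proof of Theorem 1.* Assume the event of Lemma 2.

**Correctness.** Every edge of $T$ agrees with the ranking, so the best remaining item starts the round in $U$ and never leaves it. By induction, round $t$ works on $\{t,\dots,n\}$ and outputs $t$, provided that rounds end, which we show below.

Call the members of $U\setminus\{t\}$ *challengers*. Since $t\in U$, a challenger leaves $U$ exactly when it loses a probe. Transitive closure never gives a vertex its first incoming edge, so members of $U$ have no incoming edges at the start of any pass.

**Sample complexity.** Consider a pass, with $U$, $P$ and $\tau$ as at its start.

**(a)** *For every challenger $u$, we have $(u-1,u)\in P$ and $\tau\le L_u$.*

Item $u-1$ is still present because $u>t$. The edge $u-1\to u$ is absent because $u\in U$, and the reverse edge is absent because it is wrong. So the pair is in $P$. Its counter is at most $L_u$, since a probe at level $L_u$ would have produced an edge.

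**(b)** *Any later probe involving an item of this $U$, in any round, has level greater than $\tau$.*

The pair probed later is open now, so it is in $P$. All counters in $P$ exceed $\tau$ once the present pass is over.

Within a round, $U$ only shrinks, so by (b) the levels of the passes strictly increase. By (a) they are bounded, and the round ends.

By (1), a pass at level $\tau$ makes at most $2n(|U|-1)b_\tau$ comparisons. Charge $2nb_\tau$ to each of its challengers.

Now fix $u\ge2$. In any round in which $u$ is a challenger, its last charge comes in the pass in which it loses a probe. Let $\ell$ be the level of that pass. Since levels increase within the round, $u$ pays at most $2n(b_1+\dots+b_\ell)$ in this round. By (a), $\ell\le L_u$. By (b), a loss of $u$ in a later round has a higher level, so no $\ell$ occurs twice. Summing over $\ell$ and $u$ gives (3).

It remains to evaluate (3). We have

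$$b_\tau\le 2\cdot4^\tau\log(n^2\tau^2/\delta)\le4^{\tau+1}\log(n\tau/\delta),$$

where the ceiling is absorbed because $8\log(12/\pi^2)>1$. Also,

$$\sum_{\ell=1}^{L_u}\sum_{\tau=1}^{\ell}4^\tau\le\left(\tfrac43\right)^2 4^{L_u}\le\tfrac{64}{9}\,\Delta_{u-1,u}^{-2}.$$

As $2\cdot4\cdot\frac{64}{9}<57$, this gives the left side of (2). The right side follows from $\Delta_{u-1,u}\ge\widetilde\Delta_u$ and $L_u\le3\log\widetilde\Delta_u^{-1}$. The resulting additive $\log3$ is absorbed because $\log\log\widetilde\Delta_i^{-1}+\log(n/\delta)\ge\log(2\log2)>0$ for every $i$. $\square$

## B The variant Probe-Rank-SE

Probe-Rank-SE [8, Appendix B] attaches a sequential test to each pair. It has the same rounds and the same sets $U$ and $P$ as Algorithm 1. A pass compares *every* pair in $P$ once and feeds each outcome to that pair's test. The verdicts of the tests that stop are then recorded as in lines 10–11. (We read the loop condition printed there as $|U|\ge1$ to mean $|U|>1$.)

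**Proposition 3.** *Suppose that no test gives a wrong verdict, and that the test for $(u-1,u)$ needs at most $N_u$ samples, for each $u\ge2$. Then Probe-Rank-SE outputs the correct ranking after at most $2n\sum_{u=2}^nN_u$ comparisons.*

*Proof.* The correctness argument and the first claim of (a) apply unchanged. So each pass samples at least $|U|-1\ge1$ adjacent pairs, and by (1) at most $2n(|U|-1)$ pairs in all. Adjacent pairs receive at most $\sum_uN_u$ samples over the whole run, which gives both termination and the bound. $\square$

The test used in [8] is a form of Successive Elimination [2], with confidence parameter $\delta'=2\delta/n^2$. At stage $s$ it takes $2^s$ samples, and it stops if the winning fraction differs from $1/2$ by more than

$$\alpha_s=\sqrt{2^{-s}\log\big(\pi^2s^2/(3\delta')\big)}.$$

By Hoeffding's inequality, except with probability $\sum_s\big(3\delta'/(\pi^2s^2)\big)^2\le\delta'$, the test for $(i,j)$ is correct and stops no later than the first stage with $2\alpha_s\le\Delta_{i,j}$. It has then used $O\big(\Delta_{i,j}^{-2}(\log\log\Delta_{i,j}^{-1}+\log(n/\delta))\big)$ samples. A union bound over the pairs and Proposition 3 show that, with probability at least $1-\delta$, Probe-Rank-SE is correct and also satisfies the asymptotic bound in (2).
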